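# A SHORT PROOF OF HIGH-PROBABILITY LAST-ITERATE CONVERGENCE FOR LOG-BARRIER MIRROR DESCENT IN GAMES WITH BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-player zero-sum games with bandit feedback, regularized mirror descent with the log-barrier has exploitability $\tilde{\mathcal O}(t^{-1/4})$ at all rounds simultaneously, with high probability. Fiegel et al. (2026) proved this for a vanishing regularization coefficient and asked for a simpler proof. Anonymous (2026) extended the result to a fixed coefficient with a periodically updated anchor, using a second-order Taylor analysis of a residual potential. We give a short, self-contained proof of the latter theorem, with the same algorithm and the same bound. Our parameter conditions are explicit and follow from those required in the original proof. In multiplicative coordinates, one step of the algorithm changes the product of a strategy and its slack by an exact quadratic expression. This identity replaces the Taylor analysis and yields a drift inequality that needs no unrolling. The same argument covers matrix games and extensive-form games (EFGs).

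## 1 INTRODUCTION

Two players who repeatedly play an unknown zero-sum game can drive their average strategies to a Nash equilibrium by minimizing regret. It is harder to make the strategies they actually play converge, particularly when each player sees only its own action and one noisy payoff.

Regularization is the main tool for this problem. Cai et al. (2023) used entropy to obtain a high-probability rate of $\tilde{\mathcal O}(t^{-1/8})$. Fiegel et al. (2026) reached $\tilde{\mathcal O}(t^{-1/4})$ by using the log-barrier and tracking a dual residual. Anonymous (2026), called the *source paper* below, proved the same rate when the coefficient is fixed and an anchoring strategy is refreshed every $H$ rounds. The case $H=1$ is the update of Fiegel et al.

Both $\tilde{\mathcal O}(t^{-1/4})$ proofs are long. The residual contains the nonlinear barrier gradient, and it is measured in a norm that moves with the iterate. Fiegel et al. list a simpler proof as their first open problem. *Can the residual be controlled without estimating these two effects separately?* We show that it can, because the moving norm exactly cancels the nonlinearity of the barrier. Our contributions are as follows.

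- We reprove the main theorem of the source paper, its Theorem 3.11, for every epoch length. The complete proof is in Appendices B–D. Its only probabilistic tools are Hoeffding's lemma and Ville's inequality.
- We replace the gradient, Hessian and spectral estimates of the residual potential by one product expansion (Lemma 3.2). The device comes from short-step interior-point methods (Kojima et al., 1989).
- We check that the hypotheses of the original proof imply ours (Proposition 3.7), and we obtain its EFG extension by changing one constant (Theorem 4.2).

The source paper's fixed-horizon lower bound is a separate result, which we do not revisit.

## 2 Preliminary and Algorithms

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. Quotients of vectors are coordinatewise. We often use $\|x\odot y\|\le\|x\|_\infty\|y\|\le\|x\|\|y\|$.

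**Matrix Games.** Let $A\in[0,1]^{m\times n}$ and $K=m+n$. A profile $w=(\mu,\nu)$ in $\mathcal W=\Delta_m\times\Delta_n$ has expected loss $\ell(\mu,\nu)=\mu^\top A\nu$. Its exploitability gap is $\mathrm{EG}(w)=\max_{\nu'}\ell(\mu,\nu')-\min_{\mu'}\ell(\mu',\nu)$.

**Variational Inequality Formulation.** The set $\mathcal W$ is a compact polytope $\{w\ge0:Ew=e\}$ that contains a positive point. Its normal space $\mathcal G=\mathrm{range}(E^\top)$ is orthogonal to all differences of profiles. The operator $F(w)=(A\nu,\ \mathbf 1-A^\top\mu)$ satisfies

$$F(w)=Jw+c,\qquad J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \mathrm{EG}(w)=\max_{w'\in\mathcal W}\langle F(w),w-w'\rangle, \tag{1}$$

where $c$ is a constant vector.

**Bandit Online Learning.** In round $t$ the players independently draw $i_t\sim\mu_t$ and $j_t\sim\nu_t$. They observe a loss $\ell_t\in[0,1]$ with conditional mean $A_{i_tj_t}$. The estimator $\widehat F_t$ has entry $\ell_t/\mu_t(i_t)$ at $i_t$, entry $(1-\ell_t)/\nu_t(j_t)$ at $j_t$, and zeros elsewhere.

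Let $\mathbb E_t$ denote expectation given the history before round $t$. Define the skew-symmetric matrix $S_t=\mathrm{Diag}(w_t)\,J\,\mathrm{Diag}(w_t)$. Then, with $L=1$,

$$\mathbb E_t\widehat F_t=F(w_t),\qquad \|w_t\odot\widehat F_t\|\le L,\qquad \|S_t\|_{\rm op}\le L. \tag{2}$$

The first bound is $\ell_t^2+(1-\ell_t)^2\le1$. For the second, $S_t$ has the same norm as its block $(\mu_t(i)A_{ij}\nu_t(j))_{ij}$, whose entries are nonnegative and sum to $\ell(\mu_t,\nu_t)\le1$. We keep the symbol $L\ge1$ so that the proof also applies to EFGs.

**Adaptively Regularized Mirror Descent with Log-Barrier.** Let $\Phi(w)=-\sum_i\log w_i$, with gradient $-\mathbf 1/w$ and Bregman divergence $D_\Phi$. Fix $a,\eta,\lambda,T_{\rm off}>0$, $\delta\in(0,1)$ and an integer $H\ge1$. Put

$$s_t=t+T_{\rm off},\qquad l_t=\log(s_t/\delta),\qquad \eta_t=\eta s_t^{-3/4},\qquad \alpha_t=a\,l_t\,s_t^{-1/4}.$$

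> **Algorithm 1** (Anonymous, 2026).
> Start from a positive $w_0\in\mathcal W$ with $\min_{g\in\mathcal G}\|w_0\odot(F(w_0)+\alpha_0\nabla\Phi(w_0)+g)\|\le\alpha_0/8$. For $t=0,1,2,\dots$:
>
> 1. If $H$ divides $t$, set $\widehat\sigma=\arg\min_{w\in\mathcal W}\{\Phi(w)-(1-\alpha_t/\lambda)\langle\nabla\Phi(w_t),w\rangle\}$.
> 2. Play $w_t$ and form $\xi_t=\widehat F_t+\lambda(\nabla\Phi(w_t)-\nabla\Phi(\widehat\sigma))$.
> 3. Set $w_{t+1}=\arg\min_{w\in\mathcal W}\{D_\Phi(w,w_t)+\eta_t\langle\xi_t,w\rangle\}$.

Because of the barrier, each minimizer is unique and positive, so the gradient of its objective lies in $\mathcal G$. Adding an element of $\mathcal G$ to $\xi_t$ does not change the update.

**Probabilistic Tools.** We use two classical facts.

- *Hoeffding's lemma* (Hoeffding, 1963): if $\mathbb E_tX=0$ and $|X|\le R$ for a constant $R$, then $\mathbb E_te^{\theta X}\le e^{\theta^2R^2/2}$ for all real $\theta$.
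- *Ville's inequality* (Ville, 1939): a nonnegative supermartingale $(Y_t)$ satisfies $\mathbb P(\exists t:Y_t\ge1)\le\mathbb EY_0$.

## 3 Last-Iterate Convergence in Matrix Games

Set $G=L+2\alpha_0\sqrt K$, $\bar\lambda=\max\{\lambda,\alpha_0\}$ and $\Lambda=1+\bar\lambda H$. Our conditions on the parameters are

$$T_{\rm off}\ge\max\{H,e^4\},\qquad a\eta\,l_0\ge16\sqrt K,\qquad a^3l_0^2\ge256\,\eta\,G^4\Lambda. \tag{3}$$

Whatever the other parameters are, (3) holds for all sufficiently large $T_{\rm off}$, since $l_0\to\infty$ and $\alpha_0\to0$.

### 3.1 Bounding Exploitability Gap by the Scaled Residual

Call any $z\in F(w_t)+\mathcal G$ a *slack* at $w_t$. Let $P_t$ be the Euclidean orthogonal projection with kernel $w_t\odot\mathcal G$, and define

$$u_t=P_t\big(w_t\odot F(w_t)-\alpha_t\mathbf 1\big),\qquad\text{so that}\qquad \|u_t\|=\min_{z\in F(w_t)+\mathcal G}\|w_t\odot z-\alpha_t\mathbf 1\|. \tag{4}$$

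The minimizing slack $z_t$ satisfies $w_t\odot z_t=\alpha_t\mathbf 1+u_t$. The number $\|u_t\|$ is the dual norm of the residual in both earlier proofs, and the initialization says that $\|u_0\|\le\alpha_0/8$. In the form (4), the norm is fixed and the barrier gradient has become a constant vector.

The first lemma is due to Fiegel et al. (2026). We reproduce its proof in Appendix B.

**Lemma 3.1 (Residual Controls Exploitability).** *If $\|u_t\|\le\alpha_t$, then $\mathrm{EG}(w_t)\le2K\alpha_t$.*

Define the relative step $x_t=w_{t+1}/w_t-\mathbf 1$ and the matrix $B_t=S_t+\mathrm{Diag}(\alpha_t\mathbf 1+u_t)$. A strategy and its slack both change linearly in $x_t$, so their product changes quadratically. Multiplying out gives the central estimate.

**Lemma 3.2 (One-Step Change of the Residual).** *For every $t$,*

$$\|u_{t+1}\|\le\|u_t+B_tx_t\|+L\|x_t\|^2+\sqrt K\,|\alpha_t-\alpha_{t+1}|.$$

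### 3.2 Bounding the Relative Step and Its Linearization Error

The optimality condition of a mirror step bounds both its length and its distance from a projected gradient step.

**Lemma 3.3 (Log-Barrier Step).** *Suppose $w_{t+1}$ minimizes $D_\Phi(w,w_t)+\langle v/w_t,w\rangle$ over $\mathcal W$, where $\|v\|\le1/2$. Then $\|x_t\|\le2\|v\|$ and $\|x_t+P_tv\|\le2\|v\|^2$.*

Let $\widehat u_t=P_t(w_t\odot\widehat F_t-\alpha_t\mathbf 1)$, so that $\mathbb E_t\widehat u_t=u_t$. The anchor affects the step only at second order.

**Proposition 3.4 (Linearized Update).** *Under (3), every round satisfies*

$$\|\widehat u_t\|\le G,\qquad \|x_t\|\le2\eta_tG,\qquad \|x_t+\eta_t\widehat u_t\|\le10\,\eta_t^2G^2\Lambda.$$

### 3.3 High-Probability Upper Bound on the Exploitability Gap

Up to small errors, the next residual is thus no longer than $u_t-\eta_tB_t\widehat u_t$. The symmetric part of $B_t$ is at least $\alpha_tI/2$ whenever the *margin*

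$$h_t=\alpha_t/2-\|u_t\|$$

is nonnegative. A small nonnegative margin therefore drifts upward.

**Proposition 3.5 (Drift of the Margin).** *Assume (3). On the event $h_t\ge0$,*

$$h_{t+1}\ge\min\{h_t,\alpha_t/4\}+\frac{\eta_t\alpha_t^2}{16}+N_{t+1},\qquad\text{where}\quad \mathbb E_tN_{t+1}=0,\quad|N_{t+1}|\le2\eta_tG^2.$$

Exponentiating this inequality shows that, with high probability, the margin never reaches zero.

**Theorem 3.6 (High-Probability Anytime Last-Iterate Convergence).** *Run Algorithm 1 with parameters satisfying (3). With probability at least $1-\delta$, simultaneously for all $t\ge0$,*

$$\mathrm{EG}(w_t)\le2Ka\log\Big(\frac{t+T_{\rm off}}{\delta}\Big)(t+T_{\rm off})^{-1/4}. \tag{5}$$

The plan of tracking the residual belongs to Fiegel et al. (2026). Our proof simplifies it in three places.

- **Change of the residual.** Fiegel et al. expand the squared residual, with additional terms for the changing norm and the constraints. The source paper differentiates a potential twice and bounds its Hessian along a segment (its Appendices C and E). Here both are replaced by the single identity (7) behind Lemma 3.2.
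- **The step and the anchor.** The source paper uses a Bregman projection argument, an induction, a Gronwall refinement and a separate bias estimate (its Appendix D). We use one inner product and one linear induction.
- **Concentration.** We track the norm rather than its square, so errors add by the triangle inequality and no cross terms have to be absorbed. The source paper's normalization, unrolled recursion and use of Freedman's inequality are not needed.

### 3.4 Conditions on the Parameters

Theorem 3.11 of the source paper has two conditions on $T_{\rm off}$. The first includes $T_{\rm off}\ge32HM\sqrt K$, where $M=2+4a\sqrt K+\lambda\sqrt K/2$. The second is displayed in the form $T_{\rm off}\ge\mathcal O(\exp\{\cdots\})$, with unspecified constants. We read it as the explicit requirements that it abbreviates in the proof of that theorem. One of these is

$$\frac{C_0\eta^2}{a^2}+\frac{2C_1}{a\eta}\le\frac{\vartheta^2l_0}{16}, \tag{6}$$

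where $\vartheta\in(0,1/2)$ and $C_0,C_1$ are recalled in Appendix E. The source paper also works in the range $\alpha_0\le\lambda$, where it constructs the anchor (its Lemmas D.1 and H.3).

**Proposition 3.7 (The Original Hypotheses Suffice).** *If $T_{\rm off}\ge32HM\sqrt K$, $\alpha_0\le\lambda$ and (6) hold, then (3) holds with $L=1$.*

Theorem 3.6 therefore contains the original theorem. Its hypotheses, including the initialization, can also be met without knowing the game.

**Corollary 3.8 (Uniform Initialization).** *Fix $\lambda,H,\delta$ and let $\beta=4\sqrt{1/m+1/n}$. Compute $G$ and $\Lambda$ with $\beta$ in place of $\alpha_0$, and set $a=3G\Lambda^{1/4}K^{1/8}$ and $\eta=4\sqrt K/a$. Some real $T_{\rm off}\ge\max\{H,e^4\}$ gives $\alpha_0=\beta$. With this choice, Theorem 3.6 applies from the uniform profile.*

For $m=n$ we have $G=17$, so the bound is $\tilde{\mathcal O}(K^{9/8}t^{-1/4})$ for fixed $\lambda$ and $H$.

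## 4 Last-Iterate Convergence in Extensive-Form Games

**Sequence-Form Strategies.** As in the source paper, consider a zero-sum game with perfect recall and at most $D_{\rm g}$ stages. At stage $h$, each player acts at an information set of depth $h$, and a loss $\ell_h\in[0,1]$ is observed. Let $i_h$ and $j_h$ be the two resulting (information set, action) pairs.

A profile $w=(\mu,\nu)$ now lists the realization weights of all $K$ such pairs (von Stengel, 1996), and $\ell(\mu,\nu)$ is the expected total loss. The flow constraints again define a compact polytope $\mathcal W=\{w\ge0:Ew=e\}$ with a positive point.

**Bandit Sequence-Form Estimator.** From the trajectory of episode $t$, form

$$\widehat F_t^{\min}(i)=\frac{\sum_h\ell_h\mathbb 1\{i_h=i\}}{\mu_t(i)},\qquad \widehat F_t^{\max}(j)=-\frac{\sum_h\ell_h\mathbb 1\{j_h=j\}}{\nu_t(j)}.$$

Algorithm 1 with this polytope and estimator is Algorithm 2 of the source paper.

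**Lemma 4.1.** *There is a nonnegative matrix $A$ for which (1) and (2) hold with $c=0$ and $L=2D_{\rm g}$.*

**Theorem 4.2 (High-Probability Last-Iterate Convergence in EFGs).** *Assume (3) with $L=2D_{\rm g}$. With probability at least $1-\delta$, the bound (5) holds for all $t\ge0$.*

This is Theorem 4.2 of the source paper, with its conditions on $T_{\rm off}$ made explicit.

## 5 Conclusions

Log-barrier mirror descent can be analyzed as a noisy path-following method, in which the product of each strategy coordinate and its slack stays close to $\alpha_t$. An exact expansion of this product and one supermartingale give the anytime $\tilde{\mathcal O}(t^{-1/4})$ rate for every epoch length, in both matrix games and EFGs. The case $H=1$ supplies the simpler proof that Fiegel et al. (2026) asked for.

## A Related Works

**High-Probability Last-Iterate Convergence with Bandit Feedback.** The exponent for uncoupled learning in matrix games improved from $1/8$ (Cai et al., 2023) to $1/5$ (Cai et al., 2025) and then to $1/4$ (Fiegel et al., 2026). Fiegel et al. (2025) proved a lower bound with exponent $1/4$ for $L^2$ convergence. The anchoring scheme of the source paper descends from work with gradient feedback (Perolat et al., 2021; Abe et al., 2024).

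Zhang (2026a) extracts the bound $\tilde{\mathcal O}(K^2t^{-1/4})$ from the proof of Fiegel et al. (2026). Zhang (2026b) obtains the rate $\tilde{\mathcal O}(t^{-1/4})$ in Markov games, with linear dependence on $K$, for a different algorithm with an exploration floor and an adaptive schedule. That analysis introduces a reference policy driven by exact payoffs, and it bounds both the gap of the reference and the error in tracking it. Our proof uses no auxiliary trajectory.

**Origins of the Techniques.** The residual, Lemma 3.1, and the use of Hoeffding's lemma with Ville's inequality in this problem come from Fiegel et al. (2026). The dimension-free bound on $S_t$ and the treatment of the anchor as a bias come from the source paper (its Lemmas 3.3, 4.1 and D.3). Stability of barrier steps in the local norm is standard (Abernethy et al., 2008).

Keeping $\|w\odot z-\alpha\mathbf 1\|$ below a multiple of $\alpha$ by expanding a product is the classical short-step analysis of interior-point methods (Kojima et al., 1989). Cohen et al. (2018) study a randomized version for linear programs. Those methods take Newton-type steps, whereas we apply the expansion to a bandit mirror step. Exponentiating a process that has a drift beyond a threshold follows Hajek (1982).

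## B Proof for Section 3.1: The Scaled Residual

*Proof of Lemma 3.1.* Every coordinate of $w_t\odot z_t=\alpha_t\mathbf 1+u_t$ lies in $[0,2\alpha_t]$. In particular $z_t\ge0$. Since $z_t-F(w_t)\in\mathcal G$, every $w'\in\mathcal W$ satisfies

$$\langle F(w_t),w_t-w'\rangle=\langle z_t,w_t-w'\rangle\le\langle z_t,w_t\rangle\le2K\alpha_t.\qquad\square$$

*Proof of Lemma 3.2.* Since $F$ is affine, $z'=z_t+J(w_{t+1}-w_t)$ is a slack at $w_{t+1}$. Using $w_{t+1}-w_t=w_t\odot x_t$, we get

$$w_{t+1}\odot z'=(\mathbf 1+x_t)\odot(\alpha_t\mathbf 1+u_t+S_tx_t)=\alpha_t\mathbf 1+u_t+B_tx_t+x_t\odot(S_tx_t). \tag{7}$$

By (4), $\|u_{t+1}\|\le\|w_{t+1}\odot z'-\alpha_{t+1}\mathbf 1\|$. The triangle inequality and $\|S_t\|_{\rm op}\le L$ finish the proof. $\square$

## C Proof for Section 3.2: The Mirror Step and the Anchor

We first record what (3) says about round $t$. We have $l_t\ge4$. As a function of $s\ge s_0$, the coefficient $\alpha$ therefore has derivative $as^{-5/4}(1-l/4)\in[-\alpha/(4s),0]$. Also $\eta_t\alpha_t=a\eta l_t/s_t$ and $\alpha_t^3/\eta_t=a^3l_t^3/\eta$. Hence

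$$0\le\sqrt K(\alpha_t-\alpha_{t+1})\le\frac{\sqrt K\alpha_t}{4s_t}\le\frac{\eta_t\alpha_t^2}{64},\qquad\qquad \eta_tG^4\Lambda\le\frac{\alpha_t^3}{256\,l_t}. \tag{8}$$

Since $l_t\ge4$ and $G\ge\max\{1,\alpha_t\}$, the last inequality gives

$$\eta_tG\Lambda\le\min\{1,\alpha_t\}/1024. \tag{9}$$

*Proof of Lemma 3.3.* Write $x=x_t$ and $P=P_t$, and put $q_i=x_i^2/(1+x_i)\ge0$. The optimality condition is $\mathbf 1/w_t-\mathbf 1/w_{t+1}+v/w_t\in\mathcal G$. Multiplied by $w_t$, it reads $x-q+v\in w_t\odot\mathcal G$. Moreover $Px=x$, because $w_{t+1}-w_t\perp\mathcal G$. Therefore

$$x+Pv=Pq.$$

Take the inner product with $x$ and use $x_i(x_i-q_i)=q_i$. This gives

$$\frac{\|x\|^2}{1+\|x\|}\le\sum_iq_i=-\langle v,x\rangle\le\|v\|\|x\|.$$

So $\|x\|\le\|v\|(1+\|x\|)$, and hence $\|x\|\le2\|v\|$. Finally, $\|Pq\|\le\sum_iq_i\le2\|v\|^2$. $\square$

*Proof of Proposition 3.4.* The bound $\|\widehat u_t\|\le L+\alpha_0\sqrt K\le G$ follows from (2).

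Fix an epoch $\tau\le t<\tau+H$. Optimality of the anchor gives $\lambda\nabla\Phi(\widehat\sigma)\in(\lambda-\alpha_\tau)\nabla\Phi(w_\tau)+\mathcal G$. Thus $\xi_t$ may be replaced by $v_t/w_t$, where

$$v_t=w_t\odot\widehat F_t-\alpha_t\mathbf 1+b_t,\qquad b_t=(\lambda-\alpha_\tau)\frac{w_t}{w_\tau}-(\lambda-\alpha_t)\mathbf 1.$$

We show by induction that $\|b_t\|\le5\bar\lambda G\eta_\tau(t-\tau)$ throughout the epoch. At the start, $b_\tau=0$.

Suppose the bound holds at $t$. Then $\|b_t\|\le\alpha_0$ by (9), so $\|v_t\|\le L+\alpha_0\sqrt K+\alpha_0\le G$. By (9) again, Lemma 3.3 applies to $v=\eta_tv_t$ and gives

$$\|x_t\|\le2\eta_tG,\qquad\|x_t+\eta_tP_tv_t\|\le2\eta_t^2G^2. \tag{10}$$

If $t+1$ is in the same epoch, then

$$b_{t+1}-b_t=\big(b_t+(\lambda-\alpha_t)\mathbf 1\big)\odot x_t-(\alpha_t-\alpha_{t+1})\mathbf 1.$$

By (8) and (10), this vector has norm at most $2\bar\lambda\cdot2\eta_tG+\eta_t\alpha_t^2\le5\bar\lambda G\eta_\tau$. The induction is complete, and (10) holds throughout the epoch.

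Since $T_{\rm off}\ge H$, we have $\eta_\tau\le2\eta_t$, and so $\|b_t\|\le10\bar\lambda HG\eta_t$. Substituting $P_tv_t=\widehat u_t+P_tb_t$ into (10) gives

$$\|x_t+\eta_t\widehat u_t\|\le2\eta_t^2G^2+10\bar\lambda HG\eta_t^2\le10\eta_t^2G^2\Lambda.\qquad\square$$

## D Proof for Section 3.3: Drift and Concentration

*Proof of Proposition 3.5.* Write $\varepsilon=\eta_t\alpha_t^2$. Since $\|u_t\|\le\alpha_t/2$, the entries of $\alpha_t\mathbf 1+u_t$ lie in $[\alpha_t/2,3\alpha_t/2]$. As $S_t$ is skew-symmetric,

$$\|B_t\|_{\rm op}\le G,\qquad\langle u_t,B_tu_t\rangle\ge\frac{\alpha_t}{2}\|u_t\|^2.$$

Define

$$r=\max\{\|u_t\|,\alpha_t/4\},\qquad X=\frac{\eta_t\langle u_t,B_t\widehat u_t\rangle}{r},\qquad N_{t+1}=X-\mathbb E_tX.$$

Then $|X|\le\eta_tG^2$, so $|N_{t+1}|\le2\eta_tG^2$. The quantities $u_t,B_t,r$ are determined before round $t$, so $\mathbb E_tX\ge\eta_t\alpha_t\|u_t\|^2/(2r)$.

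Apply the inequality $y\le(r^2+y^2)/(2r)$ to $y=\|u_t-\eta_tB_t\widehat u_t\|$. Since $\eta_t\alpha_t\le1$ by (9),

$$\begin{aligned}
\|u_t-\eta_tB_t\widehat u_t\|&\le\frac{r^2+(1-\eta_t\alpha_t)\|u_t\|^2+\eta_t^2G^4}{2r}-N_{t+1}\\
&\le r-\frac\varepsilon8+\frac{2\eta_t^2G^4}{\alpha_t}-N_{t+1}.
\end{aligned}$$

Lemma 3.2, Proposition 3.4 and (8) give

$$\|u_{t+1}\|\le\|u_t-\eta_tB_t\widehat u_t\|+10\eta_t^2G^3\Lambda+4\eta_t^2G^3+\frac{\varepsilon}{64}.$$

Because $\alpha_t\le G$, the three terms containing $\eta_t^2$ sum to at most $16\eta_t^2G^4\Lambda/\alpha_t$. By (8) and $l_t\ge4$, this is at most $\varepsilon/64$. Hence

$$\|u_{t+1}\|\le r-\frac{3\varepsilon}{32}-N_{t+1}.$$

Subtract this from $\alpha_{t+1}/2\ge\alpha_t/2-\varepsilon/128$, which follows from (8). Since $\alpha_t/2-r=\min\{h_t,\alpha_t/4\}$ and $\frac3{32}-\frac1{128}\ge\frac1{16}$, the claim follows. $\square$

*Proof of Theorem 3.6.* The sequence $\kappa_t=8l_t/\alpha_t=8s_t^{1/4}/a$ is increasing. Put $Z_t=\exp(-\kappa_t\max\{h_t,0\})$. We claim that

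$$\mathbb E_tZ_{t+1}\le Z_t+\delta^2/s_t^2. \tag{11}$$

If $h_t\le0$, then $Z_t=1\ge Z_{t+1}$. Otherwise, Proposition 3.5 and Hoeffding's lemma give

$$\mathbb E_tZ_{t+1}\le\mathbb E_te^{-\kappa_th_{t+1}}\le\max\{Z_t,e^{-2l_t}\}\,\exp\Big(2\kappa_t^2\eta_t^2G^4-\frac{\kappa_t\eta_t\alpha_t^2}{16}\Big).$$

The last exponent is nonpositive, because $2\kappa_t\eta_tG^4=16l_t\eta_tG^4/\alpha_t\le\alpha_t^2/16$ by (8). Since $e^{-2l_t}=\delta^2/s_t^2$, this proves (11).

Thus $Y_t=Z_t+\delta^2\sum_{j\ge t}s_j^{-2}$ is a nonnegative supermartingale, and $Y_t\ge1$ whenever $h_t\le0$. The initialization gives $h_0\ge\alpha_0/4$, so $Z_0\le\delta^2/s_0^2$. By Ville's inequality,

$$\mathbb P(\exists t:\ h_t\le0)\le\mathbb EY_0\le\delta^2\big(2s_0^{-2}+s_0^{-1}\big)\le\delta.$$

Outside this event, $\|u_t\|<\alpha_t/2$ for every $t$, and Lemma 3.1 gives (5). $\square$

## E Proof for Section 3.4: Conditions on the Parameters

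This appendix is not used in the proof of Theorem 3.6.

*Proof of Proposition 3.7.* Since $M\ge2$ and $K\ge2$, we have $T_{\rm off}\ge90H\ge\max\{H,e^4\}$.

The source paper defines $C_0$ and $C_1$ in the proof of its Proposition F.1, as sums of nonnegative terms. Its equation (81) then bounds $\alpha_0$ by $a$. Keeping only some of the terms gives

$$C_1\ge\frac K{8\chi},\qquad C_0\ge16M^2(1+\alpha_0^2)+\frac{2(1+\alpha_0)^2D_E^2H^2(\lambda\eta+a)^2}{\chi a\eta},$$

where $0<\chi\le1-\vartheta$ and $D_E\ge4M\sqrt K$. As $(\lambda\eta+a)^2\ge4\lambda\eta a$ and $\bar\lambda=\lambda$, it follows that $C_0\ge8M^2(1+\alpha_0)^2\Lambda$.

We also have $G\le4M$ and $G\le2\sqrt K(1+\alpha_0)$. Hence $G^4\Lambda\le8KC_0$.

Now $\vartheta^2\le1/4$ and $\vartheta^2\chi\le1/8$, so (6) gives

$$a\eta l_0\ge32K,\qquad a^2l_0/\eta^2\ge64C_0.$$

The first inequality implies the second condition in (3). Their product is $a^3l_0^2/\eta\ge2048KC_0\ge256G^4\Lambda$, which is the third. $\square$

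*Proof of Corollary 3.8.* At $T_{\rm off}=\max\{H,e^4\}$ we have

$$\alpha_0\ge12G(\Lambda/T_{\rm off})^{1/4}\ge12G\min\{e^{-1},\beta^{1/4}\}\ge\beta,$$

using $G\ge\max\{1,\beta\}$. Since $\alpha_0\to0$ as $T_{\rm off}\to\infty$, continuity gives an offset with $\alpha_0=\beta$. From $l_0\ge4$ we get $a\eta l_0\ge16\sqrt K$ and $a^3l_0^2/\eta\ge324G^4\Lambda$, so (3) holds.

For the uniform profile, $P_0$ annihilates all blockwise constant vectors. Since $F(w_0)\in[0,1]^K$,

$$\|u_0\|\le\big\|w_0\odot\big(F(w_0)-\tfrac12\mathbf 1\big)\big\|\le\tfrac12\|w_0\|=\beta/8.\qquad\square$$

## F Proof for Section 4: Extensive-Form Games

*Proof of Lemma 4.1.* By perfect recall, a history ending with the pairs $(i,j)$ has probability $\mu(i)\nu(j)$ times a chance factor that does not depend on the profile. Let $A_{ij}\ge0$ be the sum, over such histories, of the chance factor times the mean loss of the last stage. Then

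$$\mathbb E\sum_h\ell_h\mathbb 1\{i_h=i,\ j_h=j\}=\mu(i)A_{ij}\nu(j).$$

Summing over both indices gives $\ell(\mu,\nu)=\mu^\top A\nu$. For $F(w)=Jw$ we therefore have

$$\langle F(w),w-w'\rangle=\ell(\mu,\nu')-\ell(\mu',\nu), \tag{12}$$

which proves (1). Summing over one index gives $\mathbb E_t\widehat F_t=(A\nu_t,-A^\top\mu_t)=F(w_t)$.

Pairs at different depths are distinct, so $\|w_t\odot\widehat F_t\|^2=2\sum_h\ell_h^2\le2D_{\rm g}\le L^2$. As in Section 2, $\|S_t\|_{\rm op}\le\sum_{ij}\mu_t(i)A_{ij}\nu_t(j)\le D_{\rm g}$. $\square$

*Proof of Theorem 4.2.* Appendices B–D use only (1), (2) and the description of $\mathcal W$ as a compact polytope $\{w\ge0:Ew=e\}$ with a positive point. By Lemma 4.1, they apply unchanged.

The source paper states the initialization with a different matrix representing the same loss $\ell$. The differences $w-w'$ span $\mathcal G^\perp$, so (12) determines $F(w)$ modulo $\mathcal G$. The two initialization conditions therefore coincide. $\square$
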